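# Non-Gaussian ICA Is Identifiable from a Single Distribution under Generic Light-Tailed Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model $X=AS+H$, where $S$ has independent non-Gaussian components and $H$ is an independent hidden confounder of unknown law. The confounder may be non-Gaussian and dependent across all coordinates. Existing methods remove such a confounder by comparing environments or time blocks. We show that one distribution is typically enough.

Suppose that confounders have lighter than Poisson tails, as sub-Gaussian ones do, and that the number of sources is known. Then $A$ is identifiable up to permutation and scale whenever the true confounder is *flat-free*, meaning that its characteristic function vanishes identically on no complex hyperplane with a real normal. This condition is generic. The sources need no moments and may outnumber the observed variables. For bounded confounders, flat-freeness is also necessary for identifiability of all mixtures, and the theorem fails at Poisson tails.

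For invertible $A$ and temporally independent sources, under a slightly stronger tail bound, we give a consistent estimator. A second estimator attains the rate $n^{-1/2}$ when the sources are also light-tailed. Finally, acyclic linear causal models with non-Gaussian private noise are identifiable from observational data under additive, light-tailed, flat-free confounding, even if every pair of variables is confounded.

## 1. Introduction

Independent component analysis (ICA) recovers independent sources from their linear mixtures. Real measurements usually also reflect influences that act on many coordinates at once, such as background activity in a brain recording or hidden common causes in an observational study. This leads to the model

$$X=AS+H,\tag{1}$$

in which the confounder $H$ is independent of the sources $S$.

If $H$ is Gaussian, it has no higher-order cumulants and the classical theory applies. A general confounder contaminates the cumulants of every order. Pfister, Weichwald, Bühlmann and Schölkopf (2019) address this with coroICA. They assume that the variances or auto-covariances of the sources change within known groups of observations while $H$ stays stationary, so that $H$ cancels from differences of covariance matrices. When the sources do not change, these differences carry no information.

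We ask whether change is needed at all. For non-Gaussian sources and light-tailed confounders, it usually is not. The reason is easiest to see for bounded sources. The characteristic function of a non-constant bounded source has a complex zero $z$. If $a$ is the corresponding column of $A$, then the characteristic function of $X$ vanishes on the whole hyperplane $\{t\in\mathbb C^d:a^\top t=z\}$. Adding $H$ multiplies this function by an entire function, which cannot remove the hyperplane and typically creates no new one. Our main theorem extends this observation to all non-Gaussian sources, including those whose characteristic functions have no zeros or no analytic extension.

### 1.1 Relation to Existing Work

We discuss three lines of research. Table 1 compares the most relevant identifiability results.

#### 1.1.1 Noisy ICA Models

Identifiability of ICA rests on the Darmois–Skitovich theorem and its extensions (Kagan et al., 1973; Comon, 1994; Eriksson and Koivunen, 2004). This theory accommodates Gaussian noise of arbitrary covariance; Forré (2026) gives a recent account. Our proof starts from its classical device of eliminating all but one source from the logarithm of the characteristic function.

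Non-Gaussian noise has been handled by assuming that enough of its coordinates are independent (Bonhomme and Robin, 2009) or that it is independent over time (Hälvä et al., 2021). Ribot et al. (2025) allow dependent components, provided that prescribed cumulants vanish. We impose no independence structure and no cumulant restrictions on $H$.

#### 1.1.2 Deconvolution with Unknown Noise

The closest earlier result is Theorem 1 of Gassiat, Le Corff and Lehéricy (2022). They separate a vector with lighter than Gaussian tails from a second vector that consists of two independent blocks of *known* coordinates. For two scalar blocks, their condition H2 is our flat-freeness restricted to the two coordinate directions, and they impose it on both competing models. The condition and its interpretation (3) below are therefore theirs in that case.

In our problem the directions of independence are the unknown. We also need flat-freeness only for the true confounder, and we reach the exact tail threshold. The broader idea of separating convolution factors through the components of a complex zero set goes back at least to Lane and Bates (1987).

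#### 1.1.3 Linear Causal Models with Hidden Confounders

ICA identifies unconfounded linear non-Gaussian acyclic models (Shimizu et al., 2006). If independent hidden variables enter linearly, causal effects are in general determined only up to finitely many alternatives (Hoyer et al., 2008). More general confounding has been treated by forbidding a pair of variables to be both confounded and adjacent (Wang and Drton, 2023), or by using several environments (Rothenhäusler et al., 2015; Xu et al., 2026). We use one environment and allow every pair to be confounded.

| result | sources | allowed confounder |
|---|---|---|
| classical noisy ICA | non-Gaussian | Gaussian |
| Gassiat et al. (2022, Corollary 2), combined with ICA | lighter than Gaussian tails, loading on both blocks | two known independent blocks |
| coroICA | changing variance or time-dependence | stationary within known groups |
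| Theorem 2 | non-Gaussian | lighter than Poisson tails, flat-free |

*Table 1. Assumptions under which the mixing matrix is identifiable. Unlike Theorem 2, coroICA also covers Gaussian sources and requires only second moments of the confounder.*

### 1.2 Our Contribution

- We prove that $A$ is identifiable from one distribution for any known number of non-Gaussian sources, under light-tailed, flat-free confounding. Without flat-freeness, only countably many source directions are compatible with the data (Theorem 2).
- We show that flat-freeness is generic (Proposition 1), that it is the exact condition for bounded confounders, and that the tail threshold is sharp (Theorem 3).
- For invertible $A$ and i.i.d. sources, we construct estimators that tolerate time-dependent and non-stationary confounders satisfying Assumption 3. They are consistent, with rate $n^{-1/2}$ for light-tailed sources (Theorem 4).
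- We deduce identifiability of the graph and all coefficients of an acyclic linear non-Gaussian model under light-tailed, flat-free confounding (Corollary 5).

## 2. Methodology

Throughout, $d\ge2$ and $\varphi_Y(t)=\mathbb E e^{\mathrm it^\top Y}$. Constants count as Gaussian. A *representation* of a law on $\mathbb R^d$ is a triple $(A,S,H)$ that generates this law through (1) and satisfies the following two assumptions.

**Assumption 1 (independent non-Gaussian sources).** The columns $a_1,\dots,a_k$ of $A\in\mathbb R^{d\times k}$ are nonzero and pairwise non-parallel. The variables $S^1,\dots,S^k$ and the vector $H$ are mutually independent, and no $S^j$ is Gaussian.

**Assumption 2 (light-tailed confounding).** For every $\varepsilon>0$,

$$\log\mathbb E e^{r\|H\|}=O(e^{\varepsilon r})\quad\text{as }r\to\infty.\tag{2}$$

We call any random vector satisfying (2) *light-tailed*. By Young's inequality, it suffices that $\mathbb E\exp(\|H\|^\alpha)<\infty$ for some $\alpha>1$. Poisson variables just fail (2).

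The characteristic function of a light-tailed $H$ is entire on $\mathbb C^d$. It satisfies $\varphi_H(-\bar t)=\overline{\varphi_H(t)}$, and $\varphi_H(\mathrm iy)>0$ for real $y$.

**Definition (flat directions).** Let $\varphi_H$ be entire. The direction of $b\in\mathbb R^d\setminus\{0\}$ is *flat* for $H$ if, for some $z\in\mathbb C$, the function $\varphi_H$ vanishes on all of $\{t\in\mathbb C^d:b^\top t=z\}$. We call $H$ *flat-free* if it has no flat direction.

Let $\|b\|=1$ and let $\Pi$ be the orthogonal projection onto $b^\perp$. By analyticity and uniqueness of Fourier transforms, vanishing on this hyperplane is equivalent to

$$\mathbb E\big[e^{\mathrm izb^\top H}\,\big|\,\Pi H\big]=0\quad\text{almost surely}.\tag{3}$$

Thus a flat direction requires the conditional laws of $H$ on almost all lines parallel to $b$ to share one complex zero.

Two facts follow directly from the definition. A sum of independent flat-free vectors is flat-free. For invertible $M$, the flat directions of $MH$ are the images under $M$ of those of $H$.

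### 2.1 Motivating Examples

**Example 1 (linear and nonlinear confounding).** Let $S^1,S^2,U$ be independent uniform variables, and consider

$$X^1=S^1+U,\qquad X^2=\beta X^1+S^2+h(U).$$

If $h(u)=u$, then $S^1$ acts in the direction $(1,\beta)$ and $U$ acts in the direction $(1,\beta+1)$. Their roles can be exchanged, so the data cannot distinguish $\beta$ from $\beta+1$.

If $h(u)=u^2$, then $(U,h(U))$ is flat-free. Indeed, a line parallel to $b$ meets the parabola in at most two points. If there are two, they differ by $\lambda b$, where $\lambda$ is a non-constant affine function of $U$. The conditional mean in (3) can vanish only if there are two points and $e^{\mathrm iz\lambda}$ is negative. This happens for at most countably many values of $U$. By Corollary 5 below, $\beta$ is identifiable without knowledge of $h$ or of any of the distributions.

The next result gives further examples. Its last part specifies the sense in which flat-freeness is generic.

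**Proposition 1 (flat-free confounders).** *A light-tailed $H$ is flat-free in each of the following cases.*

*(a) It is Gaussian, or elliptical with a scatter matrix of rank at least two.*

*(b) It is bounded, and the convex hull of its support is a strictly convex body.*

*(c) It takes finitely many values, at least three, and no two of the segments joining them are parallel.*

*Moreover:*

*(d) Let $h\in\mathbb R^d$, and let $\mu$ be any light-tailed law that is not concentrated on a line through $h$. Then $(1-\varepsilon)\mu+\varepsilon\delta_h$ is flat-free for all but countably many $\varepsilon\in(0,1)$.*

The proof is in Supplement D.

### 2.2 Identifiability

Any light-tailed source can be moved into the confounder. We must therefore either fix the number of sources or require both competing confounders to be flat-free. The following theorem covers both options.

**Theorem 2 (identifiability from a single distribution).** *Let $(A,S,H)$ and $(\tilde A,\tilde S,\tilde H)$ be representations of the same law, with $k$ and $\tilde k$ sources.*

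*(i) Each column of $\tilde A$ is parallel to a column of $A$ or spans a flat direction of $H$. There are at most countably many flat directions.*

*(ii) If $H$ is flat-free, then $\tilde k\le k$. If also $\tilde k=k$, then $\tilde A$ equals $A$ up to the order and scale of its columns.*

*(iii) If $H$ and $\tilde H$ are both flat-free, then $\tilde k=k$. If they are also sub-Gaussian, then*

$$\varphi_H=e^{L}\varphi_{\tilde H}\quad\text{and}\quad\varphi_{\tilde A\tilde S}=e^{L}\varphi_{AS}$$

*for a polynomial $L$ of degree at most two. If they are bounded, then the laws of the confounder and of the clean mixture are determined up to translation.*

The proof is in Supplement A.

In (i) and (ii), the competing confounder $\tilde H$ is an arbitrary light-tailed vector. The theorem concerns the law at a single time point, so it places no restriction on temporal dependence. Next we show that neither condition on $H$ can be dropped.

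**Theorem 3 (necessity of the assumptions).**

*(i) Let $H$ be bounded with a flat direction $b$, and let $A$ be invertible with no column parallel to $b$. Then there are sub-Gaussian sources $S$ satisfying Assumption 1 such that $AS+H$ has a second representation whose mixing matrix is invertible and has $b$ as a column.*

*(ii) Let $d=2$ and $c>0$. There are two triples satisfying Assumption 1 that generate the same law, but whose mixing matrices are invertible and have different sets of column directions. Both confounders are flat-free and satisfy $\log\mathbb Ee^{r\|H\|}=O(e^{cr})$. Neither has the law of $bV+W$ with $b\neq0$ and a non-constant scalar $V$ independent of $W$.*

The proof is in Supplement B.

Together, Theorems 2 and 3(i) characterize the harmless bounded confounders. **A bounded $H$ leaves every invertible mixture of non-Gaussian sources identifiable, among representations with $d$ sources, if and only if it is flat-free.** Theorem 3(ii) shows that at Poisson tails identifiability can fail even when the confounders contain no independent component of their own.

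### 2.3 Estimation

We now observe $X_i=AS_i+H_i$ for $i=1,\dots,n$, where $A\in\mathbb R^{d\times d}$ is invertible with unit columns.

**Assumption 3 (sampling).** The $S_i$ are copies of a vector $S$ with independent non-Gaussian components, and $S_i$ is independent of $(H_1,\dots,H_i,S_1,\dots,S_{i-1})$. For some $\alpha>1$,

$$\sup_i\mathbb E\exp(\|H_i\|^\alpha)<\infty.$$

The empirical law $\mu_n$ of $H_1,\dots,H_n$ converges weakly, in probability, to a fixed flat-free law $\mu$.

The moment bound passes to $\mu$, so $\mu$ is light-tailed. The confounder may have long memory, switch between unknown groups, or react to past sources. The convergence of $\mu_n$ may be arbitrarily slow.

**General sources.** Let $D(P,Q)$ be the $L^2$ distance between the characteristic functions of $P$ and $Q$ under the standard Gaussian measure. This distance metrizes weak convergence of probability laws. For $K\in\mathbb N$, let $\mathcal M_K$ be the set of representations $(\tilde A,\tilde S,\tilde H)$ such that:

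- $\tilde A$ is square with unit columns and $|\det\tilde A|\ge1/K$;
- each source has $D$-distance at least $1/K$ from the set of Gaussian laws;
- $\mathbb E\exp\big((1+\|\tilde H\|)^{1+1/K}\big)\le K$.

> **Algorithm 1.** Find the smallest $K$ for which some member of $\mathcal M_K$ generates a law within distance $n^{-1/4}$ of the empirical law of the data. Return the mixing matrix of such a member.

**Light-tailed sources.** Here we search directly for hyperplanes of zeros. Let $\theta=(a,z)$ consist of a real unit vector and a complex number, and put $|\theta-\theta'|=\|a-a'\|+|z-z'|$. For an entire function $\Phi$, define

$$\rho_m(\theta;\Phi)=\max_{0\le l<m}\ \max_{w\in\mathbb R^d,\ w\perp a,\ \|w\|\le1}\big|\partial_a^l\Phi(za+w)\big|,$$

where $\partial_a$ is the derivative of $\Phi$ in direction $a$. This quantity is zero exactly when $\Phi$ vanishes to order at least $m$ on $\{a^\top t=z\}$. Let $\hat\varphi_n$ be the empirical characteristic function of the data.

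> **Algorithm 2.**
> 1. Find the smallest $r\in\mathbb N$ for which there are $d$ points $\theta_j=(b_j,z_j)$ with $|z_j|\le r$, $\rho_1(\theta_j;\hat\varphi_n)\le n^{-1/4}$, and $\|b_j\pm b_l\|\ge1/\log n$ for $j\ne l$. Let $B_j$ be the closed ball of radius $1/\log n$ around $\theta_j$.
> 2. Let $m_j$ be the largest $m\le n$ with $\min_{B_j}\rho_m(\cdot\,;\hat\varphi_n)\le n^{-1/4}$.
> 3. Let $(\hat a_j,\hat z_j)$ minimize $\rho_{m_j}(\cdot\,;\hat\varphi_n)$ over $B_j$. Return $(\hat a_1,\dots,\hat a_d)$.

If a search has no solution, the output is arbitrary. The following result holds for any choice among solutions, in outer probability if that choice is not measurable.

**Theorem 4 (consistency and rate).** *Suppose Assumption 3 holds, and measure errors up to the order and signs of the columns.*

*(i) The output of Algorithm 1 converges to $A$ in probability.*

*(ii) If $S$ is light-tailed, the output of Algorithm 2 has error $O_P(n^{-1/2})$.*

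The proof is in Supplement C.

## 3. Causal Perspective

Consider the linear structural causal model

$$X=BX+S+H,\tag{4}$$

where $B$ has zero diagonal and $\mathrm{Id}-B$ is invertible. The private noise terms $S^1,\dots,S^d$ are independent and non-Gaussian. The vector $H$ is light-tailed and independent of $S$. It may be a nonlinear function of any number of dependent hidden variables, and it may affect every equation.

Pfister et al. (2019) identify models of this form by treating changes in the distribution of $S$ as interventions. The next result uses only the observational law.

**Corollary 5 (identifiability of causal effects).** *Fix a model of the form (4).*

*(i) At most countably many matrices $\tilde B$ occur in models of this form that generate the same law.*

*(ii) If $B$ is acyclic and $H$ has no flat direction other than coordinate axes, then every such $\tilde B$ equals $B$.*

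**Proof.** Put $A=(\mathrm{Id}-B)^{-1}$. Then $(A,S,AH)$ is a representation, and a competing model gives one with $\tilde A=(\mathrm{Id}-\tilde B)^{-1}$. By Theorem 2(i), the column directions of $\tilde A$ lie in a fixed countable set. The unit diagonal of $\tilde A^{-1}$ determines the column scales. This proves (i).

In case (ii), every flat direction of $AH$ is a column direction of $A$. Hence $\mathrm{Id}-\tilde B$ arises by permuting and rescaling the rows of $\mathrm{Id}-B$. Its diagonal entries are nonzero, so a nontrivial cycle of the permutation would give a directed cycle in the graph of $B$. The permutation is therefore trivial, and the unit diagonals force all scales to equal one. ∎

## 4. Conclusion

For non-Gaussian sources and light-tailed confounders, the only spurious source directions are flat directions of the confounder, and generically there are none. In this setting, groups and non-stationarity are not needed for identifiability. For light-tailed sources, they are not needed for the parametric rate either.

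Our guarantees are asymptotic and concern a fixed model. The constants may be large when the confounder is strong or nearly has a flat direction. We do not claim that the algorithms run in time polynomial in $d$, and we prove no rate for sources with heavier tails. Changes in the sources, when available, may therefore still be of great practical value.

---

# Supplementary Material

## A. Identifiability Proof

We use two classical results. For an entire function $F$ of one variable, write $M(r,F)=\max_{|s|\le r}|F(s)|$.

**Theorem 6 (Lévy–Raikov; Lukacs, 1970, Theorem 7.1.1).** *Suppose a characteristic function on $\mathbb R$ agrees near $0$ with an analytic function. Then its Fourier integral converges and is holomorphic on a horizontal strip containing $\mathbb R$. Either the maximal such strip is $\mathbb C$, or the purely imaginary points of its boundary are singular points.*

**Theorem 7 (Ostrovskii, 1962; see also Eremenko and Fryntov, 2021).** *An entire characteristic function $f$ without zeros that satisfies $\log^+\log M(r,f)=o(r)$ belongs to a Gaussian law.*

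We also need a standard estimate.

**Lemma 8.** *Let $F_1,F_2$ and $g(s)=\sum_{p\ge1}g_ps^p$ be entire, with $F_1(0)=F_2(0)=1$ and $F_1=e^gF_2$. Then, for all $p\ge1$ and $r>0$,*

$$|g_p|\,r^p\le4\log M(r,F_1)+4\log M(r,F_2).$$

**Proof.** All means are over the circle $|s|=r$. By Jensen's formula, the mean of $\log|F_j|$ is nonnegative. Hence the mean of $\big|\log|F_j|\big|$ is at most $2\log M(r,F_j)$. The claim follows because $g_pr^p$ is twice the $p$-th Fourier coefficient of $\operatorname{Re}g=\log|F_1|-\log|F_2|$. ∎

**Proof of Theorem 2.** Let $b_1,\dots,b_q$ be pairwise non-parallel unit vectors that represent all column directions of $A$ and $\tilde A$. After rescaling the sources, each column is one of the $b_l$. Let $f_l$ and $\tilde f_l$ be the characteristic functions of the sources attached to $b_l$ in the two representations. If there is no such source, set the function equal to $1$.

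On a real neighbourhood of the origin, taking continuous logarithms that vanish at $0$ gives

$$\sum_{l=1}^q\psi_l(b_l^\top t)=L(t),\qquad\psi_l=\log\frac{\tilde f_l}{f_l},\qquad L=\log\frac{\varphi_H}{\varphi_{\tilde H}}.\tag{5}$$

Fix an index $l$ and drop it from the notation. Choose real vectors $v_1,\dots,v_N$, with $N\ge1$, such that $b^\top v_j=1$ for all $j$ and each of the other $q-1$ directions is orthogonal to some $v_j$.

For $z\in\mathbb C$, let $m(z)$ and $\tilde m(z)$ be the largest powers of $b^\top t-z$ that divide $\varphi_H$ and $\varphi_{\tilde H}$. They can be positive only at zeros of $s\mapsto\varphi_H(sb)\varphi_{\tilde H}(sb)$. These zeros form a discrete set that avoids the imaginary axis.

*Step 1: $e^\psi$ extends to a meromorphic function on $\mathbb C$ whose order at each $z$ is $m(z)-\tilde m(z)$.*

Apply $\partial_{v_1}\cdots\partial_{v_N}$ to (5) in the sense of distributions. All other summands disappear, leaving

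$$\psi^{(N)}(b^\top t)=\partial_{v_1}\cdots\partial_{v_N}L(t)=:R(t).$$

First derivatives of $L$ are quotients of entire functions, so $R$ is meromorphic on $\mathbb C^d$ and holomorphic near $0$. Put $R_0(s)=R(sb)$, a meromorphic function on $\mathbb C$. The display shows that $R(t)=R_0(b^\top t)$ for real $t$ near $0$, and hence on all of $\mathbb C^d$. It also shows that $\psi^{(N)}=R_0$ near $0$, so $\psi$ is analytic there.

Fix $z$ and write

$$\varphi_H=(b^\top t-z)^{m(z)}U,\qquad\varphi_{\tilde H}=(b^\top t-z)^{\tilde m(z)}\tilde U.$$

Neither $U$ nor $\tilde U$ vanishes identically on $\{b^\top t=z\}$, so both are nonzero at some point $t^*$ of this hyperplane. Evaluating $R$ along $t=t^*+(s-z)b$ shows that

$$R_0(s)-\big(m(z)-\tilde m(z)\big)\frac{d^N}{ds^N}\log(s-z)$$

is holomorphic near $z$.

By Weierstrass' theorem there is a meromorphic $W$ with $W(0)=1$ and order $m(z)-\tilde m(z)$ at every $z$. We have shown that $(\psi-\log W)^{(N)}$ extends to an entire function. Hence so does $\psi-\log W$, which proves the claim.

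For Steps 2 and 3, suppose that $b$ is a column of $\tilde A$, is not a column of $A$, and is not flat for $H$. Then $f\equiv1$ and $m\equiv0$.

*Step 2: $\tilde f$ is entire and has no zeros.*

By Step 1, $\tilde f$ agrees near $0$ with a meromorphic function that has no zeros. Its poles lie where $\tilde m>0$, so none is purely imaginary. The strip in Theorem 6 therefore has no boundary. Thus $\tilde f$ is entire and zero-free, and $\psi$ extends to an entire function with $\tilde f=e^\psi$.

*Step 3: $\tilde f$ is Gaussian.*

For $I\subseteq\{1,\dots,N\}$, put $v_I=\sum_{j\in I}v_j$. For small real $s$, take finite differences of (5) with steps $sv_1,\dots,sv_N$ and evaluate at $t=0$. Again the other summands disappear, and

$$g(s):=\sum_{j=0}^N(-1)^{N-j}\binom Nj\psi(js)=\sum_I(-1)^{N-|I|}L(sv_I).$$

The function $g$ is entire. Exponentiating gives $F_1=e^gF_2$, first for small real $s$ and then on $\mathbb C$. Here $F_1$ and $F_2$ are finite products of functions $\varphi_H(sv_I)$ and $\varphi_{\tilde H}(sv_I)$. By (2) and Lemma 8, for every $\varepsilon>0$ there is $C_\varepsilon$ with

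$$|g_p|\,r^p\le C_\varepsilon e^{\varepsilon r}\quad\text{for all }p\ge1,\ r>0.$$

Write $\psi(s)=\sum_pc_ps^p$. Then

$$g_p=c_p\sum_{j=0}^N(-1)^{N-j}\binom Njj^p.$$

The sum counts the surjections from a set of size $p$ onto a set of size $N$. Hence $|c_p|\le|g_p|$ for $p\ge N$. Using the coefficient bound at radius $2r$, we obtain

$$M(r,\psi)\le\sum_{p<N}|c_p|r^p+C_\varepsilon e^{2\varepsilon r}.$$

Since $\varepsilon$ is arbitrary, $\log^+\log M(r,\tilde f)=o(r)$. By Theorem 7, $\tilde f$ is Gaussian, which contradicts Assumption 1.

*Step 4: conclusion.*

The contradiction proves the first claim of (i). The second holds because the zero set of a nonzero entire function has at most countably many irreducible components. Part (ii) follows because the columns of $\tilde A$ are pairwise non-parallel.

If both confounders are flat-free, applying (ii) in both directions gives $\tilde k=k$. By Step 1, every $\psi_l$ extends to an entire function. By (5), so does $L$, and $\varphi_H=e^L\varphi_{\tilde H}$ on $\mathbb C^d$. The real zeros of $\varphi_{\tilde H}$ are nowhere dense, so we may cancel it from $\varphi_{AS}\varphi_H=\varphi_{\tilde A\tilde S}\varphi_{\tilde H}$. This gives $\varphi_{\tilde A\tilde S}=e^L\varphi_{AS}$.

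Finally, apply Lemma 8 on each complex line through $0$ and let $r\to\infty$. For sub-Gaussian confounders the bound is $O(r^2)$, so $L$ is a polynomial of degree at most two. For bounded confounders it is $O(r)$, so $L(t)=\mathrm it^\top(\mathbb EH-\mathbb E\tilde H)$. This proves (iii). ∎

## B. Necessity of the Assumptions

The following lemma restores positivity after a zero has been divided out of a characteristic function.

**Lemma 9.** *Let $F$ be entire on $\mathbb C^p$, with $F(0)=1$ and $F(\mathrm iy)>0$ for real $y$. Suppose that*

$$|F(w+\mathrm iy)|\le Ce^{C\|w\|}F(\mathrm iy)\quad\text{for all }w\in\mathbb C^p,\ y\in\mathbb R^p.\tag{6}$$

*Then, for all large $\sigma$, the function $F(t)e^{-\sigma^2t^\top t/2}$ is the characteristic function of a sub-Gaussian law.*

**Proof.** Since $F$ is real on $\mathrm i\mathbb R^p$, we have $F(-\bar t)=\overline{F(t)}$. The inverse Fourier transform $u$ of $F(t)e^{-\sigma^2t^\top t/2}$ is therefore real. By (6) with $y=0$, $F$ grows at most exponentially, so we may shift the contour of integration by $\mathrm iy$ with $y=-x/\sigma^2$. This yields

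$$u(x)=\gamma_\sigma(x)\,\mathbb EF(\xi/\sigma+\mathrm iy),$$

where $\xi$ is standard Gaussian and $\gamma_\sigma$ is the density of $\sigma\xi$.

By (6) and Cauchy's estimates, uniformly in $y$,

$$\left|\frac{F(w+\mathrm iy)}{F(\mathrm iy)}-1\right|\le C'\|w\|e^{C\|w\|}.$$

For large $\sigma$, the ratio of $u(x)$ to $\gamma_\sigma(x)F(-\mathrm ix/\sigma^2)$ thus lies in $[1/2,3/2]$ for all $x$. Hence $u$ is positive with sub-Gaussian tails. By Fourier inversion it has the stated transform, and its integral is $F(0)=1$. ∎

**Proof of Theorem 3(i).** Let $\|H\|\le R$ and $\|b\|=1$, and let $\varphi_H$ vanish on $\{b^\top t=z\}$. Then $\operatorname{Re}z\neq0$, and $\varphi_H$ also vanishes on the distinct hyperplane $\{b^\top t=-\bar z\}$. Define

$$P(s)=(1-s/z)(1+s/\bar z),\qquad F(t)=\varphi_H(t)/P(b^\top t).$$

Both functions are entire. Both are positive at purely imaginary arguments, because $P(\mathrm iy)=|1-\mathrm iy/z|^2$.

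Put $\delta=|\operatorname{Re}z|/2$. The roots of $P$ are $4\delta$ apart and at distance $2\delta$ from the imaginary axis. Hence $|P(w+\mathrm iy)|\le(1+|w|/\delta)^2P(\mathrm iy)$, so $P$ satisfies (6).

To verify (6) for $F$, let $s=b^\top(w+\mathrm iy)$. If $s$ is at distance at least $\delta$ from both roots, combine

$$|\varphi_H(w+\mathrm iy)|\le e^{R\|w\|}\varphi_H(\mathrm iy)\quad\text{and}\quad\frac{P(\mathrm ib^\top y)}{|P(s)|}\le\Big(1+\frac{\|w\|}\delta\Big)^2.$$

If $s$ is within $\delta$ of a root $\zeta$, apply the maximum principle to $\lambda\mapsto F(w+\lambda b+\mathrm iy)$ on the disc $|s+\lambda-\zeta|\le\delta$. On its boundary the first case applies and $|\lambda|\le2\delta$. This proves (6).

By Lemma 9, for large $\sigma$ there are sub-Gaussian $V\in\mathbb R$ and $W\in\mathbb R^d$ with

$$\varphi_V(s)=P(s)e^{-\sigma^2s^2/2},\qquad\varphi_W(t)=F(t)e^{-\sigma^2t^\top t/2}.$$

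Choose $\tau$ so large that $\Sigma=\tau^2AA^\top-\sigma^2(\mathrm{Id}+bb^\top)$ is positive definite. Let $S=\eta+\tau\xi$, where $\eta$ consists of independent uniform signs and $\xi$ is standard Gaussian. The variables $V$ and $S^j$ are non-Gaussian because their characteristic functions have zeros. Comparing characteristic functions gives

$$AS+H\overset d=A\eta+bV+W+G,\qquad G\sim\mathcal N(0,\Sigma),$$

with all summands independent.

Choose $j$ such that replacing $a_j$ by $b$ leaves $A$ invertible. The second representation has sources $V$ and $\eta^l$ for $l\ne j$, and confounder $a_j\eta^j+W+G$. ∎

**Proof of Theorem 3(ii).** By rescaling, it suffices to treat $c=1$. Consider the symmetric polynomial

$$Q(x,y)=1+x+y-xy+x^2y+xy^2.$$

The series

$$Q(x,y)e^x=(1+x)e^x+y\sum_{p\ge0}\frac{(p-1)^2}{p!}x^p+y^2xe^x$$

has nonnegative coefficients. Hence $Qe^{x-1}/4$ and $Qe^{y-1}/4$ are the probability generating functions of vectors $H$ and $\tilde H$ in $\mathbb N_0^2$. Both satisfy the stated tail bound.

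Let $N$ be Poisson with mean one and let $\eta$ be a uniform sign. With all summands independent,

$$e_2N+(e_1+e_2)\eta+H\overset d=e_1N+(e_1+e_2)\eta+\tilde H.$$

These are the two triples. By symmetry, it remains to check the claims about $H$.

*$H$ is flat-free.* Suppose $Q(e^{\mathrm it_1},e^{\mathrm it_2})$ vanishes on $\{b^\top t=z\}$. By linear independence of exponentials, the monomials whose exponents lie on any one line parallel to $b$ must cancel. So no exponent can be alone on its line.

The exponent $(0,0)$ is alone unless $b$ is parallel to $(1,0)$, $(0,1)$, $(2,1)$, $(1,2)$ or $(1,1)$. In the first four cases, the exponents $(1,2)$, $(2,1)$, $(1,0)$ and $(0,1)$, respectively, are alone. In the last case, $1-xy$ and $x(1+xy)$ would both vanish with $x\ne0$, which is impossible.

*$H$ has no independent scalar component.* Suppose $H\overset d=bV+W$ as in the statement. By Fubini's theorem, $V$ and $W$ have all exponential moments. Flat-freeness then forces $\varphi_V$ to have no zeros. By Theorem 7, $V$ is unbounded. The second coordinate of $H$ is bounded, so we may take $b=e_1$.

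After a shift, $V$ and $W^1$ take values in $\mathbb N_0$ and have atoms at $0$. The bound $\mathbb P(V=p)\le\mathbb P(H^1=p)/\mathbb P(W^1=0)$ shows that the generating function of $V$ is entire of exponential type. It has no zeros, so $V$ is Poisson by Hadamard's factorization theorem.

Now $\mathbb P(H=(0,1))>0$ implies $\mathbb P(W=(0,1))>0$. Together with $\mathbb P(V=1)>0$, this gives $\mathbb P(H=(1,1))>0$. But the coefficient of $xy$ in $Qe^x$ is zero, a contradiction. ∎

## C. Estimation Proofs

Put $\Phi_n=\varphi_{AS}\,\varphi_{\mu_n}$. Then

$$\Delta_n(t):=\hat\varphi_n(t)-\Phi_n(t)=\frac1n\sum_{i=1}^ne^{\mathrm it^\top H_i}\big(e^{\mathrm it^\top AS_i}-\varphi_{AS}(t)\big).$$

By Assumption 3 the summands are martingale differences. Hence $\mathbb E|\Delta_n(t)|^2\le1/n$ for real $t$.

If $S$ is light-tailed, the same argument gives $\mathbb E|\Delta_n(t)|^2\le C_r/n$ for complex $t$ with $\|t\|\le r$. The mean value inequality for holomorphic functions then yields, for every $r$,

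$$\sup_{\|t\|\le r}|\Delta_n(t)|=O_P(n^{-1/2}).\tag{7}$$

By Cauchy's estimates, (7) also holds for derivatives of any fixed order.

**Proof of Theorem 4(i).** Let $P$ be the law of $AS+H$, where $H\sim\mu$ is independent of $S$.

Fix $K$, and take members $(\tilde A_j,\tilde S_j,\tilde H_j)$ of $\mathcal M_K$ whose generated laws converge to $P$. The $\tilde H_j$ are tight, and hence so are the $\tilde A_j\tilde S_j$. The matrices $\tilde A_j^{-1}$ are bounded, so the $\tilde S_j$ are tight too. Independence and the three conditions defining $\mathcal M_K$ are preserved under weak limits. Every limit point is therefore a representation of $P$ with $d$ sources. By Theorem 2(ii), $\tilde A_j\to A$ up to order and signs.

Now fix $\varepsilon>0$. The Gaussian laws form a weakly closed set, so each true source has positive distance from it. By Markov's inequality, there is $K_0$ such that $(A,S,\mu_n)\in\mathcal M_{K_0}$ with probability at least $1-\varepsilon$, for every $n$. This triple generates the law with characteristic function $\Phi_n$, which is at distance $O_P(n^{-1/2})$ from the empirical law.

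The classes $\mathcal M_K$ increase with $K$. With probability at least $1-\varepsilon-o(1)$, the algorithm thus selects a member of $\mathcal M_{K_0}$. The law it generates is within

$$n^{-1/4}+O_P(n^{-1/2})+D(\mu_n,\mu)=o_P(1)$$

of $P$. The compactness argument above now gives the claim, since $\varepsilon$ was arbitrary. ∎

For part (ii), let $Z$ be the set of pairs $(\pm a_j,z)$ such that $z$ is a zero of $\varphi_{\pm S^j}$, with matching signs. The *multiplicity* of a pair is the order of that zero. Bounded subsets of $Z$ are finite, and by Theorem 7 every source contributes to $Z$. Since $\mu$ is flat-free,

$$\rho_1(\theta;\varphi_{AS}\varphi_\mu)=0\iff\theta\in Z.\tag{8}$$

We give the space of entire functions the topology of locally uniform convergence.

**Lemma 10.** *Let $\theta^*\in Z$ have multiplicity $m$. There is $c>0$ such that, for all $\theta$ near $\theta^*$ and all entire $u$ near $\varphi_\mu$, the function $\Phi=\varphi_{AS}\,u$ satisfies*

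$$\rho_1(\theta;\Phi)\ge c|\theta-\theta^*|^m,\qquad\rho_m(\theta;\Phi)\ge c|\theta-\theta^*|,\qquad\rho_{m+1}(\theta;\Phi)\ge c.$$

**Proof.** Write $\theta^*=(b,z)$ and $\ell(t)=b^\top t-z$. Take any sequences $\theta_j=(b_j,z_j)\to\theta^*$ and $u_j\to\varphi_\mu$. It suffices to prove each bound, with some $c>0$, along a subsequence.

Factor $\varphi_{AS}u_j=\ell^mG_j$. Then $G_j\to G:=\varphi_{AS}\varphi_\mu/\ell^m$. The function $G$ does not vanish identically on $\{\ell=0\}$, because the other columns of $A$ are not parallel to $b$ and $\mu$ is flat-free.

For real $w\perp b$ with $\|w\|\le1$, let $w_j$ be its projection onto $b_j^\perp$, and put $t_j=z_jb_j+w_j$. Then

$$\partial_{b_j}^m(\ell^mG_j)(t_j)\to m!\,G(zb+w).$$

The limit is nonzero for some $w$, which proves the third bound.

For the first two, we may assume $\delta_j=|\theta_j-\theta^*|>0$. Along a subsequence, $(z_j-z)/\delta_j\to\zeta$ and $(b-b_j)/\delta_j\to v$, where $v\perp b$ and $|\zeta|+\|v\|=1$. Since $b^\top b_j=1+O(\delta_j^2)$,

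$$\ell(t_j)/\delta_j\to\lambda(w):=\zeta+v^\top w.$$

Consequently,

$$\frac{(\ell^mG_j)(t_j)}{\delta_j^m}\to\lambda(w)^mG(zb+w),\qquad\frac{\partial_{b_j}^{m-1}(\ell^mG_j)(t_j)}{\delta_j}\to m!\,\lambda(w)G(zb+w).$$

Both $\lambda(w)$ and $G(zb+w)$ are analytic in $w$ and not identically zero. For some $w$ they are therefore both nonzero, which proves the first two bounds. ∎

**Proof of Theorem 4(ii).** We have $\int\exp(\|h\|^\alpha)\,d\mu_n=O_P(1)$. Together with weak convergence, this gives $\varphi_{\mu_n}\to\varphi_\mu$ locally uniformly on $\mathbb C^d$, in probability.

Choose an integer $r^*$ such that the characteristic function of every source has a zero of modulus at most $r^*$. Let $m^*$ be the largest multiplicity among points of $Z$ with $|z|\le r^*$. The remaining statements hold with probability tending to one.

*Step 1 of the algorithm.* At points of $Z$, we have $\rho_1(\cdot\,;\Phi_n)=0$. By (7), the search stops at some $r\le r^*$.

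On the compact set $\{|z|\le r^*\}$, outside fixed neighbourhoods of the points of $Z$ in that set, $\rho_1(\cdot\,;\Phi_n)$ is bounded away from zero. This follows from (8) and continuity. Inside the neighbourhoods, the first bound of Lemma 10 applies. Each selected $\theta_j$ is therefore within $O(n^{-1/(4m^*)})$ of a point $\theta_j^*\in Z$.

This distance is $o(1/\log n)$. Hence $\theta_j^*\in B_j$, and the separation requirement forces $\theta_1^*,\dots,\theta_d^*$ to belong to different sources.

*Step 2 of the algorithm.* Let $m$ be the multiplicity of $\theta_j^*$. Then $\rho_m(\theta_j^*;\Phi_n)=0$, whereas $\rho_{m+1}(\cdot\,;\Phi_n)\ge c$ on $B_j$. By (7) and the monotonicity of $\rho_m$ in $m$, we get $m_j=m$.

*Step 3 of the algorithm.* Write $\hat\theta_j=(\hat a_j,\hat z_j)$. Lemma 10, the minimizing property and (7) give

$$c\,|\hat\theta_j-\theta_j^*|\le\rho_m(\hat\theta_j;\Phi_n)\le\rho_m(\theta_j^*;\hat\varphi_n)+O_P(n^{-1/2})=O_P(n^{-1/2}).\qquad∎$$

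## D. Proof of Proposition 1

(a) Gaussian characteristic functions have no zeros. In the elliptical case, $\varphi_H(t)=e^{\mathrm ic^\top t}F(t^\top\Sigma t)$ with $F$ entire and $F(0)=1$. The zeros of $F$ are discrete, so vanishing on a hyperplane with normal $b$ would make $t^\top\Sigma t$ constant on that hyperplane. Then $w^\top\Sigma w=0$ for all real $w\perp b$, and $\Sigma$ would have rank at most one.

(b) Fix a unit vector $b$, a number $z$ and a nonzero real $v\perp b$. The function $v^\top x$ attains its maximum over the support at a single point $x_0$. The event $E_\delta=\{v^\top H>v^\top x_0-\delta\}$ has positive probability and is determined by $\Pi H$. On this event, $H$ is uniformly close to $x_0$ when $\delta$ is small. Hence $\mathbb E[e^{\mathrm izb^\top H}\mathbf 1_{E_\delta}]\ne0$ for small $\delta$, and (3) fails.

(c) For any $b$, at most one pair of values has the same projection. Some value is therefore alone on its line, and (3) fails there.

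(d) Put $F(t)=e^{-\mathrm it^\top h}\varphi_\mu(t)$. If the mixture with weight $\varepsilon$ has a flat direction, then $F=-\varepsilon/(1-\varepsilon)$ on a hyperplane with real normal. Hyperplanes for different $\varepsilon$ are disjoint, so they share a unit normal $b$.

Suppose there are uncountably many. For each real $w\perp b$, the entire function $z\mapsto F(zb+w)-F(zb)$ then has uncountably many zeros, so it vanishes identically. Taking $z=0$ gives $F(w)=1$ for all such $w$. Thus $\mu$ is concentrated on $h+\mathbb Rb$, contrary to assumption. ∎

## References

Bonhomme, S. and Robin, J.-M. (2009). Consistent noisy independent component analysis. *Journal of Econometrics*, 149, 12–25.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing*, 36, 287–314.

Eremenko, A. and Fryntov, A. (2021). Stability in the Marcinkiewicz theorem. arXiv:2106.14078.

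Eriksson, J. and Koivunen, V. (2004). Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11, 601–604.

Forré, P. (2026). Foundations of independent component analysis. arXiv:2608.13229.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 50, 303–323. Numbering as in arXiv:2006.14226.

Hälvä, H., Le Corff, S., Lehéricy, L., So, J., Zhu, Y., Gassiat, É. and Hyvärinen, A. (2021). Disentangling identifiable features from noisy data with structured nonlinear ICA. *NeurIPS*.

Hoyer, P. O., Shimizu, S., Kerminen, A. J. and Palviainen, M. (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *International Journal of Approximate Reasoning*, 49, 362–378.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

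Lane, R. G. and Bates, R. H. T. (1987). Automatic multidimensional deconvolution. *Journal of the Optical Society of America A*, 4, 180–188.

Lukacs, E. (1970). *Characteristic Functions*, second edition. Griffin.

Ostrovskii, I. V. (1962). On the application of a law established by Wiman and Valiron to the investigation of characteristic functions of probability laws. *Soviet Mathematics Doklady*, 3, 433–437.

Pfister, N., Weichwald, S., Bühlmann, P. and Schölkopf, B. (2019). Robustifying independent component analysis by adjusting for group-wise stationary noise. *Journal of Machine Learning Research*, 20. arXiv:1806.01094.

Ribot, Á., Seigal, A. and Zwiernik, P. (2025). Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525.

Rothenhäusler, D., Heinze, C., Peters, J. and Meinshausen, N. (2015). backShift: Learning causal cyclic graphs from unknown shift interventions. *NeurIPS*.

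Shimizu, S., Hoyer, P. O., Hyvärinen, A. and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7, 2003–2030.

Wang, Y. S. and Drton, M. (2023). Causal discovery with unobserved confounding and non-Gaussian data. *Journal of Machine Learning Research*, 24.

Xu, D., Hyvärinen, A. and Magliacane, S. (2026). Causal discovery for linear models with latent confounding via multi-domain identifiable representation learning. arXiv:2610.28134.
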